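\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\amin}{\underline{a}}
\newcommand{\veff}{v_{\mathrm{eff}}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\YP}{\mathcal{Y}_{\mathrm{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Limits for Large-Alphabet Distribution Estimation with a Separate Local Privacy Level for Each Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete distribution estimation under local differential privacy (LDP) when each input symbol $x$ has its own privacy level $\epsilon_x\in(0,\infty]$. Utility-optimized LDP (ULDP) is the case of two levels, $\epsilon$ and $\infty$. For an arbitrary list of levels, the optimal mean squared error with $n\to\infty$ clients is shown to be
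\[
\frac1n\ \min_{0<b<\min_x e^{\epsilon_x}-1}\ \frac{(1+b)^2}{b}\sum_x\frac{1}{e^{\epsilon_x}-1-b},
\]
up to a factor that tends to one as an explicit effective number of sensitive symbols grows. The converse allows sequential interaction. We also determine the minimax risk, with its leading constant, for the $\ell_1$ loss and for a class of $f$-divergences containing relative entropy and squared Hellinger distance. This second result concerns non-interactive schemes with $v\to\infty$ sensitive symbols, whose levels lie in a fixed compact subset of $(0,\infty)$, and $m$ non-sensitive symbols. It requires $v=O(\sqrt n)$, $m=O(n)$, and one of the following: $v=o(\sqrt n)$, $m=o(n)$, or equal finite levels as in ULDP. The risk is expressed through one scalar Gaussian problem and one scalar Poisson problem. A single one-parameter family of mechanisms attains all of these limits.
\end{abstract}

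\section{Introduction}
Local differential privacy (LDP) \cite{kasi,duchi} lets a server learn the statistics of a population from reports that the clients randomize themselves. Its single parameter $\epsilon$ limits the evidence that a report can give for any input. In applications, however, inputs differ in how much protection they need. In a survey of diagnoses, a common cold may need none, diabetes may need some, and an HIV infection may need a great deal. One parameter forces the designer to treat every answer like the most sensitive one.

Utility-optimized LDP (ULDP) \cite{murakami} and high--low LDP \cite{acharya} address this by dividing the alphabet into a sensitive part and a non-sensitive part. Input-discriminative LDP \cite{gu,sei} goes further and assigns a level to each symbol. We study its one-sided form, in which a report can favor $x$ over any other input by a factor of at most $e^{\epsilon_x}$.

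Yoon, Park, Nam, and Lee \cite{yoon} recently found the optimal privacy--utility trade-off (PUT) for distribution estimation under ULDP, for the mean squared error (MSE) and a fixed alphabet. They asked about other losses, including $f$-divergences, and about privacy constraints beyond ULDP. Each question meets an obstacle. With many distinct levels, the symmetry that identifies the least favorable distribution and the optimal design disappears. For relative entropy, the hardest distributions lie near the boundary of the simplex, where the Cram\'er--Rao bound does not give the risk. This paper overcomes both obstacles for large alphabets.

\subsection{Our Contribution}
We show that the privacy levels interact, to first order, through one scalar: the probability that a client's report is drawn independently of its input. For the large-sample MSE, this gives a formula for every list of levels, with a relative error that vanishes as the effective number of sensitive symbols grows (Theorem~\ref{thm:mse}). For the $\ell_1$ loss and a class of $f$-divergences, it gives the leading constant of the non-interactive minimax risk when the finite levels stay in a compact range and the alphabet grows with the sample size as specified in Theorem~\ref{thm:main}. Under ULDP, this includes the regime in which the risk stays of constant order.

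For the converse, we prove two weighted inequalities for the Fisher information of an arbitrary mechanism. A fixed-point argument then finds a distribution at which the mechanism is no more informative than a member of an explicit one-parameter family, \emph{for all sensitive symbols at once}. We turn these information bounds into bounds on the risk by means of priors adapted to the mechanism.

For achievability, we introduce \textbf{common-blanket (CB) schemes}. A report is a random set that contains each sensitive symbol $x$ with probability proportional to $1/(e^{\epsilon_x}-1)$. With a probability that is the same for all inputs, the client places its true symbol in the set, or discloses it if it is non-sensitive.

One consequence is a sharp threshold for the MSE. In a large alphabet at level $\epsilon$, one symbol can be given the stronger level $\ln(1+\tanh(\epsilon/2))$ at no first-order cost. Any stronger protection of that one symbol raises the total error by a constant factor (Corollary~\ref{cor:one}).

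\subsection{Paper Outline}
The model is set up in Section~\ref{sec:form}, and Section~\ref{sec:prelim} covers earlier work and the scalar problems that enter our formula. Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the lower and upper bounds, and Section~\ref{sec:concl} lists what remains open. Technical proofs are in the appendices.

\subsection{Notations and Terminologies}
We write $[k]=\{1,\dots,k\}$. The probability simplex in $\mathbb{R}^k$ is $\Delta_k$, and $\Delta_k^\circ$ is its relative interior. The $x$-th unit vector is $e_x$, and $z_+=\max(z,0)$. The relation $A_n\sim B_n$ means $A_n/B_n\to1$. The letter $Z$ denotes a standard normal variable.

\section{Problem Formulation}\label{sec:form}
There are $n$ clients holding i.i.d.\ samples $X_1,\dots,X_n$ from an unknown $P\in\Delta_w$. Each client passes its sample through the same conditional distribution $Q$, which has a finite output alphabet, and sends the result $Y_i$ to the server.

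\begin{definition}[Symbol-wise LDP; cf.\ \cite{sei,acharya}]\label{def:ldp}
Let $\beps\in(0,\infty]^w$. A mechanism $Q$ is $\beps$\textbf{-LDP} if
\begin{equation}
Q(y|x)\le e^{\epsilon_x}Q(y|x')
\end{equation}
for all outputs $y$ and all $x,x'\in[w]$ with $\epsilon_x<\infty$.
\end{definition}

Symbols with a finite level are called \textbf{sensitive}. We label them $1,\dots,v$, assume $v\ge2$, and let $m=w-v\ge0$. Put
\begin{equation}
a_x=e^{\epsilon_x}-1\quad(x\in[v]),\qquad \amin=\min_{x\in[v]}a_x .
\end{equation}

The server outputs $\hat P(Y^n)\in[0,\infty)^w$, possibly using its own randomness. As in \cite{yoon}, the estimate need not sum to one. For a scalar loss $\ell$, the \textbf{minimax risk} is
\begin{equation}
M_n^\ell(\beps)=\inf_{Q\ \beps\text{-LDP}}\ \inf_{\hat P}\ \sup_{P\in\Delta_w}\ \E\sum_{x=1}^w\ell(P_x,\hat P_x).
\end{equation}
For $\ell(u,z)=(u-z)^2$, the \textbf{optimal PUT} is $M^*(\beps)=\liminf_{n\to\infty}nM_n^\ell(\beps)$. In Theorem~\ref{thm:mse} we also allow \emph{sequentially interactive} schemes, in which client $i$ uses an $\beps$-LDP mechanism chosen from public randomness and $Y^{i-1}$.

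\begin{definition}\label{def:loss}
A loss is \textbf{regular} if it is the absolute loss $|u-z|$, or an \textbf{$f$-loss} $\ell(u,z)=zf(u/z)$, where $f$ is continuous and convex on $[0,\infty)$ and $0<f(t)\le C_f(t-1)^2$ for $t\ne1$. At $z=0$, an $f$-loss is defined by its limit.
\end{definition}

Relative entropy ($f(t)=t\ln t-t+1$), squared Hellinger distance ($f(t)=(\sqrt t-1)^2$), and $\chi^2$-divergence are $f$-losses. For relative entropy, normalizing $\hat P$ never increases the loss, so $M_n^\ell$ is also the minimax risk over estimates in $\Delta_w$. Every regular loss satisfies $\ell(tu,tz)=t\ell(u,z)$ for $t>0$, is convex and lower semicontinuous in $z$, and vanishes only at $z=u$.

\begin{remark}\label{rmk:uldp}
If all finite levels equal $\epsilon$, the minimax risks under Definition~\ref{def:ldp} and under $(v,\epsilon)$-ULDP coincide. Every ULDP mechanism is $\beps$-LDP. Conversely, Section~\ref{sec:blanket} writes every $\beps$-LDP mechanism as a post-processing of a mechanism that is ULDP in this case.
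\end{remark}

\section{Preliminaries and Related Works}\label{sec:prelim}
\subsection{Distribution Estimation with Equal and Unequal Levels}
Under LDP with a fixed alphabet, subset selection is asymptotically optimal for the MSE and for $\ell_p^p$ losses with $1\le p\le2$ \cite{ye1,ye2}. Block designs achieve the same MSE with shorter reports \cite{park}. Further results on optimality with a single level appear in \cite{pan,nam}. Lower bounds that combine Fisher information with the van Trees inequality \cite{gill}, including for interactive schemes, were developed in \cite{barnes}.

For two levels, Acharya \emph{et al.} \cite{acharya} found the order of the sample complexity in total variation when $\epsilon=O(1)$. Yoon \emph{et al.} \cite{yoon} expressed $M^*$ exactly as a saddle value and attained it with mixtures of block designs. We borrow two ideas from \cite{yoon}: a non-sensitive input should be disclosed as often as the constraint permits, and the total sensitive mass should be treated as a separate parameter. For more than two levels, particular mechanisms are designed and tuned in \cite{gu,sei}. We are not aware of a published converse with a sharp constant in that setting.

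Our decomposition of a mechanism is the privacy blanket of Balle \emph{et al.} \cite{balle}. CB mechanisms belong to the unary-encoding family. With one level and a suitable parameter they reduce to optimized unary encoding \cite{wang}, whose ULDP variants are studied in \cite{he}. The use of pairwise independence in place of independence follows \cite{feldman,park}.

\subsection{Scalar Minimax-Bayes Risks}
Donoho and Johnstone \cite{dj} evaluated minimax risks in the Gaussian sequence model through a scalar Bayes problem with a moment constraint. Related one-coordinate reductions are used for non-private distribution estimation in \cite{paninski,han}. We need two such scalar problems.

Fix a regular loss, and let $U$ have a finitely supported law $\nu$ on $[0,\infty)$. Let $B_\G(\nu)$ be the Bayes risk for estimating $U$ from $U+Z$. Let $B_\Po(\nu)$ be the Bayes risk for estimating $U$ from a Poisson variable with mean $U$. Define
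\begin{equation}
\rho_\G(s)=\sup_{\nu:\,\E U\le s}B_\G(\nu),\qquad \rho_\Po(s)=\sup_{\nu:\,\E U\le s}B_\Po(\nu),\qquad s\in[0,\infty].
\end{equation}
These functions depend on the loss alone. The following facts are proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:rho}
Let $\rho$ be $\rho_\G$ or $\rho_\Po$.
\begin{enumerate}
\item[(i)] $\rho$ is nondecreasing and concave, $\rho(0)=0$, and $\rho(s)>0$ for $s>0$.
\item[(ii)] For an $f$-loss, $\rho_\G(\infty)$ and $\rho_\Po(\infty)$ are finite. For the absolute loss, $\rho_\G(\infty)=\sqrt{2/\pi}$, $\rho_\Po(s)\le\sqrt s$, and $\rho_\Po(s)\sim\sqrt{2s/\pi}$ as $s\to\infty$.
\item[(iii)] For each $s\in(0,\infty)$, there is an affine function $h$ with nonnegative coefficients and $h(s)=\rho(s)$, and a randomized rule whose risk at every $u\ge0$ is at most $h(u)$.
\end{enumerate}
\end{lemma}

We also use the functions
\begin{equation}
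\Psi_\G(\alpha,t)=t\rho_\G(\alpha/t),\qquad \Psi_\Po(\alpha,t)=t\rho_\Po(\alpha/t),
\end{equation}
with value zero at $t=0$. By Lemma~\ref{lem:rho}(i), they are nondecreasing in both arguments, and they are homogeneous of degree one. Thus, multiplying each argument by a factor of at most $\lambda$ multiplies the value by at most $\lambda$. We call this the \emph{scaling property}.

\section{Main Results}\label{sec:main}
For $b\in[0,\amin]$, $\alpha\in[0,1]$, and $x\in[v]$, let
\begin{equation}\label{eq:I}
I_x(b,\alpha)=\frac{b(a_x-b)}{(1+b)(1+\alpha b)},\qquad \tau(b)=\frac b{1+b}.
\end{equation}
In a CB scheme, $\tau(b)$ is the probability that a client uses its input. The quantity $I_x(b,\alpha)$ is the information per report about a small probability $P_x$, when the sensitive symbols have total mass $\alpha$.

\begin{theorem}\label{thm:mse}
Let $\beps$ be arbitrary, and let $b^*$ attain
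\begin{equation}\label{eq:F}
F(\beps)=\min_{0<b<\amin}\sum_{x=1}^v\frac1{I_x(b,1)}=\min_{0<b<\amin}\frac{(1+b)^2}{b}\sum_{x=1}^v\frac1{a_x-b}.
\end{equation}
Put $S_j=\sum_{x\le v}(a_x-b^*)^{-j}$ and $\kappa=S_3/(S_1S_2)$. Then
\begin{equation}\label{eq:mse1}
(1-\kappa)^2F(\beps)\le M^*(\beps)\le F(\beps)+\frac{1}{\tau(b^*)}.
\end{equation}
In particular, with $\veff=\min(1,\amin)\sum_{x\le v}1/a_x$,
\begin{equation}\label{eq:mse2}
\Bigl(1-\sqrt{2/\veff}\Bigr)_+^2\le\frac{M^*(\beps)}{F(\beps)}\le1+\frac1{\veff}.
\end{equation}
The lower bounds also hold for sequentially interactive schemes. The upper bounds hold for $n$ times the MSE of an unbiased CB scheme, for every $n$.
\end{theorem}

Theorem~\ref{thm:mse} assumes nothing about the size of the levels or the number of distinct levels. For equal levels, $b^*=\tanh(\epsilon/2)$, $F=v/\sinh^2(\epsilon/2)$, and $\kappa=1/v$. The lower bound in \eqref{eq:mse1} is then the exact LDP optimum whenever $v/(e^\epsilon+1)$ is an integer. For two levels and small $\veff$, the exact result of \cite{yoon} is more precise than ours.

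\begin{corollary}\label{cor:one}
Fix $0<\epsilon_0<\epsilon<\infty$. Give one sensitive symbol the level $\epsilon_0$ and the other $v-1$ the level $\epsilon$. Then, for any number of non-sensitive symbols,
\begin{equation}
\lim_{v\to\infty}\frac{M^*(\beps)}v=\frac{(1+b)^2}{b(e^\epsilon-1-b)},\qquad b=\min\{e^{\epsilon_0}-1,\ \tanh(\epsilon/2)\}.
\end{equation}
\end{corollary}
\begin{proof}
Here $\veff\to\infty$, and $F/v$ tends to the infimum of $(1+b)^2/(b(e^\epsilon-1-b))$ over $0<b<e^{\epsilon_0}-1$. This function decreases strictly up to $\tanh(\epsilon/2)$ and increases afterwards.
\end{proof}

For example, take $\epsilon=4$. The limit is about $0.076$ for all $\epsilon_0\ge0.68$, and about $0.217$ for $\epsilon_0=0.1$. Protecting every symbol at level $0.1$ gives about $400$.

We now turn to regular losses and let the alphabet grow with $n$. Define the total noise scales of the sensitive and non-sensitive symbols by
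\begin{equation}
\Sigma(b,\alpha)=\sum_{x=1}^v\frac1{\sqrt{nI_x(b,\alpha)}},\qquad \Xi(b)=\frac m{n\tau(b)},
\end{equation}
and let
\begin{equation}\label{eq:Phi}
\Phi(b,\alpha)=\Psi_\G\bigl(\alpha,\Sigma(b,\alpha)\bigr)+\Psi_\Po\bigl(1-\alpha,\Xi(b)\bigr),\qquad
\Phi^*=\inf_{0<b<\amin}\ \sup_{0\le\alpha\le1}\Phi(b,\alpha).
\end{equation}

\begin{theorem}\label{thm:main}
Fix a regular loss. Let $v$, $m$, and $\beps$ depend on $n$, with all finite levels in a fixed compact subset of $(0,\infty)$, and with
\begin{equation}
v\to\infty,\qquad v=O(\sqrt n),\qquad m=O(n).
\end{equation}
Then CB schemes achieve worst-case risk at most $(1+o(1))\Phi^*$. Moreover,
\begin{equation}
M_n^\ell(\beps)\sim\Phi^*
\end{equation}
under any one of these conditions:
\begin{enumerate}
\item[(a)] $v=o(\sqrt n)$;
\item[(b)] $m=o(n)$;
\item[(c)] the finite levels are all equal, as in ULDP.
\end{enumerate}
\end{theorem}

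The formula says that a sensitive symbol is observed through a Gaussian channel, and a non-sensitive symbol through a Poisson channel. The designer chooses $b$, which sets the quality of all these channels, and nature chooses how to divide the mass between the two kinds. When both noise scales vanish, the scalar problems contribute only constants.

\begin{corollary}\label{cor:small}
In the setting of Theorem~\ref{thm:main}, suppose that $v=o(\sqrt n)$ and $m=o(n)$. For the absolute loss,
\begin{equation}
M_n^\ell(\beps)\sim\sqrt{\frac2{\pi n}}\ \inf_{0<b<\amin}\ \max_{0\le\alpha\le1}\ \sqrt{\frac{1+b}b}\left[\sum_{x=1}^v\sqrt{\frac{1+\alpha b}{a_x-b}}+\sqrt{(1-\alpha)m}\right].
\end{equation}
For an $f$-loss,
\begin{equation}
M_n^\ell(\beps)\sim\inf_{0<b<\amin}\ (1+b)\left[\frac{\rho_\G(\infty)}{\sqrt{nb}}\sum_{x=1}^v\frac1{\sqrt{a_x-b}}+\rho_\Po(\infty)\frac m{nb}\right].
\end{equation}
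\end{corollary}

Corollary~\ref{cor:small} is proved in Appendix~\ref{app:cor}. It shows that in this regime a sensitive symbol costs order $n^{-1/2}$ in relative entropy, whereas a non-sensitive symbol costs order $n^{-1}$.

\begin{remark}
We do not prove a matching converse when $v$ is of order $\sqrt n$, $m$ is of order $n$, and the finite levels differ, all at the same time. Also, the converse in Theorem~\ref{thm:main} is for the model of Section~\ref{sec:form}, which has neither interaction nor public randomness.
\end{remark}

\section{Converse}\label{sec:conv}
We first attach a parameter $b$ to every mechanism and bound its Fisher information. These bounds give Theorem~\ref{thm:mse} through the van Trees inequality. For Theorem~\ref{thm:main}, we combine them with priors that depend on the mechanism.

\subsection{Blanket Form of a Mechanism}\label{sec:blanket}
Let $Q$ be $\beps$-LDP. Put $\gamma(y)=\min_{x\in[w]}Q(y|x)$ and $\YP=\{y:\gamma(y)>0\}$, and define $b=b(Q)$ by $\sum_y\gamma(y)=1/(1+b)$. By Definition~\ref{def:ldp}, a sensitive input $x$ produces only outputs in $\YP$, and
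\begin{equation}\label{eq:r}
Q(y|x)=\gamma(y)\bigl(1+r_x(y)\bigr),\qquad 0\le r_x(y)\le a_x,\qquad \sum_{y\in\YP}\gamma(y)r_x(y)=\tau(b).
\end{equation}
Thus each $r_x$ has mean $b$ under the probability law $(1+b)\gamma$. In particular, $0\le b\le\amin$.

The \textbf{blanket form} of $Q$ treats sensitive inputs in the same way. Given a non-sensitive input $x$, it outputs $y\in\YP$ with probability $\gamma(y)$ and discloses $x$ with probability $\tau(b)$. Replacing a disclosed $x$ by a draw from $(Q(\cdot|x)-\gamma)/\tau(b)$ recovers $Q$. Hence it suffices to prove lower bounds for blanket forms, in analogy with the extremal mechanisms of \cite{yoon}.

Under $P$, an output $y\in\YP$ of a blanket form has probability $\gamma(y)(1+\sum_{x\le v}P_xr_x(y))$. For $p,p'\in\Delta_v$, define
\begin{equation}\label{eq:J}
J_x(p,p',\alpha)=\sum_{y\in\YP}\gamma(y)\frac{\bigl(r_x(y)-\ip{p'}{r(y)}\bigr)^2}{1+\alpha\ip{p}{r(y)}}.
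\end{equation}
This is the Fisher information of one report in the direction $e_x-p'$, at a distribution whose sensitive part is $\alpha p$. The vector $p'$ specifies where the mass added to $x$ comes from. With unequal levels, we will take $p'\ne p$.

\subsection{Weighted Information Inequalities}
The first inequality compares a mechanism with \eqref{eq:I} at its own parameter $b(Q)$.

\begin{lemma}\label{lem:A}
Let $p\in\Delta_v$ and $\alpha\in[0,1]$, and let $p'\in\Delta_v$ satisfy $p'_x\propto p_x/a_x$. For every $\beps$-LDP mechanism $Q$,
\begin{equation}
\sum_{x=1}^v\frac{p_x}{a_x}J_x(p,p',\alpha)\le\sum_{x=1}^v\frac{p_x}{a_x}I_x(b(Q),\alpha).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Lambda=\sum_xp_x/a_x$, $R=\ip pr$, and $R'=\ip{p'}r$. Since $r_x^2\le a_xr_x$,
\begin{equation}
\sum_x\frac{p_x}{a_x}(r_x-R')^2=\sum_x\frac{p_x}{a_x}r_x^2-\Lambda R'^2\le R-\Lambda R'^2 .
\end{equation}
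On $R\ge0$, the function $R/(1+\alpha R)$ is concave and $R'^2/(1+\alpha R)$ is jointly convex. Both $R$ and $R'$ have mean $b=b(Q)$ under $(1+b)\gamma$. By Jensen's inequality, the left side of the claim is at most $(b-\Lambda b^2)/((1+b)(1+\alpha b))$, which equals the right side.
\end{proof}

Lemma~\ref{lem:A} controls only an average over symbols, but it does so for every $p$. The classical argument for the existence of a market equilibrium \cite{gale} upgrades it to a bound for each symbol.

\begin{proposition}[Simultaneous domination]\label{prop:dom}
For every $\beps$-LDP mechanism $Q$ and every $\alpha\in[0,1]$, there are $p,p'\in\Delta_v$ such that
\begin{equation}
J_x(p,p',\alpha)\le I_x(b(Q),\alpha)\quad\text{for all }x\in[v].
\end{equation}
\end{proposition}
\begin{proof}
With $p'$ as in Lemma~\ref{lem:A}, let $z_x(p)=(J_x(p,p',\alpha)-I_x(b(Q),\alpha))/a_x$. The map $z$ is continuous on $\Delta_v$, and $\ip p{z(p)}\le0$. Let $t(p)=\sum_x(z_x(p))_+$. By Brouwer's theorem, $p\mapsto(p+z(p)_+)/(1+t(p))$ has a fixed point, and there $z(p)_+=t(p)p$. If $t(p)>0$, then $z_x(p)>0$ whenever $p_x>0$, which contradicts $\ip p{z(p)}\le0$. Hence $t(p)=0$.
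\end{proof}

In the second inequality, the reference parameter depends on $p$ and not on the mechanism. For $p\in\Delta_v^\circ$, let $c=c(p)$ be the solution in $(0,\min(1,\amin))$ of
\begin{equation}\label{eq:c}
\Lambda:=\sum_{x=1}^v\frac{p_x}{a_x-c}=\frac{1-c}{c(1+c)}.
\end{equation}
On this interval the difference of the two sides is strictly increasing and changes sign. So the solution exists, is unique, and is continuous in $p$. From $\Lambda\le1/(\amin-c)$ we get
\begin{equation}\label{eq:clow}
c\ge\frac{\amin}{\amin+2},\qquad\text{and hence}\qquad\Lambda\le\frac2{\amin}.
\end{equation}

\begin{lemma}\label{lem:B}
Let $p\in\Delta_v^\circ$ and $c=c(p)$, and let $p'\in\Delta_v$ satisfy $p'_x\propto p_x/(a_x-c)$. For every $\beps$-LDP mechanism,
\begin{equation}
\sum_{x=1}^vp_x\frac{J_x(p,p',1)}{I_x(c,1)}\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Put $d=1+c$, $A=\ip pr-c$, and $A'=\ip{p'}r-c$. From $r_x^2\le(a_x-c)r_x+cr_x$,
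\begin{equation}
N:=\sum_x\frac{p_x}{a_x-c}\bigl(r_x-\ip{p'}r\bigr)^2\le c+A-c\Lambda A'-\Lambda A'^2 .
\end{equation}
Let $L=c/d+A/d^2-c\Lambda A'/d$. Expanding the product gives
\begin{equation}
(d+A)L-N\ge(A/d)^2-c\Lambda(A/d)A'+\Lambda A'^2\ge0,
\end{equation}
where the quadratic form is nonnegative because $c^2\Lambda=c(1-c)/d\le4$. Since $d+A=1+\ip pr$, we obtain $N/(1+\ip pr)\le L$ at every $y\in\YP$.

Let $\Gamma=\sum_y\gamma(y)$. By \eqref{eq:r}, $\sum_y\gamma A=\sum_y\gamma A'=1-d\Gamma$. By \eqref{eq:c}, $1-cd\Lambda=c$. Therefore
\begin{equation}
\sum_x\frac{p_x}{a_x-c}J_x(p,p',1)\le\sum_y\gamma L=\frac{c\Gamma}d+(1-d\Gamma)\frac{c}{d^2}=\frac c{d^2}.
\end{equation}
This is the claim, because $I_x(c,1)=c(a_x-c)/d^2$.
\end{proof}

\subsection{Converse for the Mean Squared Error}
Write $F=F(\beps)$ and take
\begin{equation}
p_x=\frac1{F\,I_x(b^*,1)}=\frac1{S_1(a_x-b^*)}.
\end{equation}
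The logarithmic derivative of the objective in \eqref{eq:F} vanishes at $b^*$, and this condition is exactly \eqref{eq:c}. Thus $c(p)=b^*$. With $p'$ as in Lemma~\ref{lem:B}, we have $\ip p{p'}=\kappa$, and every mechanism satisfies
\begin{equation}\label{eq:budget}
\sum_xp_x^2J_x(p,p',1)\le1/F .
\end{equation}

Fix $\delta\in(0,1)$. Give the non-sensitive symbols mass zero, and draw $P\in\Delta_v$ from a smooth density with finite Fisher information and compact support in $\{P:P_x>(1-\delta)p_x\ \forall x\}$. Consider a sequentially interactive scheme and condition on its public randomness. Let $W_x$ be the derivative, in the direction $e_x-p'$, of the logarithm of the joint density of $(P,Y^n)$. Integration by parts gives
\begin{equation}
\E[(\hat P_x-P_x)W_x]=1-p'_x .
\end{equation}
The variable $W_x$ is the score of the prior plus $n$ martingale differences. On the support of the prior, the conditional variance of the $i$-th difference is at most $J_x(p,p',1)/(1-\delta)$, computed for the mechanism that client $i$ uses. By \eqref{eq:budget},
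\begin{equation}
\sum_xp_x^2\,\E W_x^2\le C_0+\frac n{(1-\delta)F},
\end{equation}
where $C_0$ depends on neither $n$ nor the scheme. The Cauchy--Schwarz inequality now yields
\begin{equation}
\E\|\hat P-P\|_2^2\ge\frac{\bigl(\sum_xp_x(1-p'_x)\bigr)^2}{\sum_xp_x^2\,\E W_x^2}\ge\frac{(1-\kappa)^2}{C_0+n/((1-\delta)F)}.
\end{equation}
Letting $n\to\infty$ and then $\delta\to0$ proves the lower bound in \eqref{eq:mse1}. Finally, \eqref{eq:clow} gives $\kappa^2\le\sum_xp_x^2=\Lambda/S_1\le2/\veff$, which proves the lower bound in \eqref{eq:mse2}.

\subsection{Priors for Regular Losses}\label{sec:priors}
We now work in the setting of Theorem~\ref{thm:main}. Let $a_+$ be a fixed upper bound on the $a_x$, and fix a small $\delta>0$. Here and in Section~\ref{sec:achreg}, $C$ denotes constants independent of $n$ and $\delta$, whereas $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$.

We record some elementary estimates. Since $I_x\le a_+$ and $v=O(\sqrt n)$, Lemma~\ref{lem:rho} gives
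\begin{equation}\label{eq:order}
\Phi^*\ge\frac v{C\sqrt n},\qquad \Psi_\Po(1,t)\le C(t+\sqrt t).
\end{equation}
For $b\in[0,\amin]$, let $b_\delta=(1-2\delta)b+\delta\amin\in[\delta\amin,(1-\delta)\amin]$. Then $b_\delta\ge(1-\delta)b$, $a_x-b_\delta\ge(1-\delta)(a_x-b)$, and $|b_\delta-b|\le\delta\amin$. Consequently,
\begin{equation}\label{eq:reg}
I_x(b,\alpha)\le(1+C\delta)I_x(b_\delta,\alpha),\qquad \tau(b)\le(1+C\delta)\tau(b_\delta),\qquad \min\{I_x(b_\delta,\alpha),\tau(b_\delta)\}\ge\delta/C .
\end{equation}
Similarly, let $\alpha_\delta=(1-2\delta)\alpha+\delta$. For $0<b<\amin$, the scaling property gives
\begin{equation}\label{eq:reg2}
\Phi(b_\delta,\alpha)\le(1+C\delta)\Phi(b,\alpha),\qquad \Phi(b,\alpha)\le(1+C\delta)\Phi(b,\alpha_\delta).
\end{equation}

The next two propositions concern any sequence of mechanisms in blanket form. All quantities in them other than $\delta$ and $\nu$ may depend on $n$. They are proved in Appendix~\ref{app:priors}.

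\begin{proposition}[Sensitive symbols]\label{prop:sens}
Let $\alpha\in[\delta,1]$ and $p,p'\in\Delta_v$. Let $K_x\ge J_x(p,p',\alpha)$ lie in a fixed compact subset of $(0,\infty)$, and put $\sigma_x=(nK_x)^{-1/2}$. Let $\nu$ be a finitely supported law on $[0,\infty)$ whose mean $\bar u>0$ satisfies
\begin{equation}\label{eq:adm}
\sigma_x\bar u\le\alpha p_x\quad\text{for all }x\in[v].
\end{equation}
Then there is a prior on $(P_x)_{x\le v}$, with $\sum_{x\le v}P_x=\alpha$, under which every estimator satisfies
\begin{equation}
\E\sum_{x\le v}\ell(P_x,\hat P_x)\ge\bigl((1-\delta)B_\G(\nu)-o(1)\bigr)\sum_{x\le v}\sigma_x .
\end{equation}
This holds uniformly over the non-sensitive part of $P$, even if that part is known.
\end{proposition}

\begin{proposition}[Non-sensitive symbols]\label{prop:non}
Let $m\to\infty$ and $\beta\in[\delta,1]$. Let $\tau'\ge\tau(b(Q))$ lie in a fixed compact subset of $(0,\infty)$. Along a subsequence, there is a prior on $(P_x)_{x>v}$, with $\sum_{x>v}P_x=\beta$, under which every estimator satisfies
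\begin{equation}
\E\sum_{x>v}\ell(P_x,\hat P_x)\ge(1-2\delta-o(1))\,\Psi_\Po\Bigl(\beta,\frac m{n\tau'}\Bigr).
\end{equation}
This holds uniformly over the sensitive part of $P$, even if that part is known.
\end{proposition}

\subsection{Converse for Regular Losses}
Take any sequence of mechanisms in blanket form, with parameters $b=b(Q)$. It suffices to show that every subsequence has a further subsequence along which the worst-case risk is at least $(1-C\delta-o(1))\Phi^*$. We may therefore pass to subsequences freely. In particular, we assume that $m$ is either bounded or tends to infinity, and that $v/\sqrt n$ converges. If its limit is zero, we treat the sequence under condition (a).

\emph{Step 1: the sensitive part under (a).} Let $\alpha\in[\delta,1]$, and take $p,p'$ from Proposition~\ref{prop:dom}. Replace each $p_x$ by $(1-\delta)p_x+\delta/v$ and keep $p'$. By \eqref{eq:J}, this multiplies $J_x$ by at most $1/(1-\delta)$. By \eqref{eq:reg}, we may then take $K_x=(1+C\delta)I_x(b_\delta,\alpha)$. Since $v=o(\sqrt n)$, every fixed $\nu$ satisfies \eqref{eq:adm} for large $n$. Choose $\nu$ with $B_\G(\nu)\ge(1-\delta)\rho_\G(\infty)$. By Proposition~\ref{prop:sens}, the sensitive symbols contribute at least
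\begin{equation}\label{eq:sensbound}
(1-C\delta-o(1))\,\Psi_\G\bigl(\alpha,\Sigma(b_\delta,\alpha)\bigr).
\end{equation}

\emph{Step 2: the sensitive part under (b) or (c).} Now \eqref{eq:adm} is a real restriction, and we choose $p$ so that all symbols have the same signal-to-noise ratio. In both cases we have a continuous map $p\mapsto p'$ on $\Delta_v^\circ$ and reference values $\bar I_x>0$ such that
\begin{equation}\label{eq:ref}
\sum_xp_x\frac{J_x(p,p',\alpha)}{\bar I_x}\le1,\qquad \sum_x\frac{p_x}{\bar I_x}\le\frac C\delta .
\end{equation}
Under (c), take any $\alpha\in[\delta,1]$, $p'=p$, and $\bar I_x=(1+C\delta)I_x(b_\delta,\alpha)$. Then \eqref{eq:ref} follows from Lemma~\ref{lem:A} and \eqref{eq:reg}. Under (b), take $\alpha=1$, $p'$ as in Lemma~\ref{lem:B}, and $\bar I_x=I_x(c(p),1)$. The second sum then equals $(1-c^2)/c^2$, which is bounded by \eqref{eq:clow}.

Let $K_x(p)=J_x(p,p',\alpha)+\delta^2\in[\delta^2,a_+^2+1]$ and $\sigma_x(p)=(nK_x(p))^{-1/2}$. The continuous map $p\mapsto\sigma(p)/\sum_x\sigma_x(p)$ sends the compact convex set
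\[
\Bigl\{p\in\Delta_v:\ p_x\ge\delta\big/\bigl(v\sqrt{a_+^2+1}\bigr)\ \ \forall x\Bigr\}
\]
into itself. At a fixed point, $p_x=\sigma_x/T$ with $T=\sum_x\sigma_x$. By Jensen's inequality and \eqref{eq:ref},
\begin{equation}\label{eq:equal}
\sum_x\frac1{\sqrt{n\bar I_x}}=T\sum_xp_x\sqrt{K_x/\bar I_x}\le T\sqrt{1+C\delta}.
\end{equation}
Condition \eqref{eq:adm} now reads $\bar u\le\alpha/T$. Since $T\le v/(\delta\sqrt n)$, we may assume that $\alpha/T\to s\in(0,\infty]$. By Lemma~\ref{lem:rho}, some $\nu$ has mean below $s$ and $B_\G(\nu)\ge(1-\delta)\rho_\G(s)$. Proposition~\ref{prop:sens} gives the lower bound $(1-C\delta-o(1))\Psi_\G(\alpha,T)$.

Under (c), \eqref{eq:equal} and the scaling property turn this into \eqref{eq:sensbound}. Under (b), they give the lower bound $(1-C\delta-o(1))\Psi_\G(1,\Sigma(c,1))$, where $c=c(p)$.

\emph{Step 3: combining the two parts.} Since $\Sigma$ increases with $\alpha$, every $b'\in(0,\amin)$ satisfies
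\begin{equation}\label{eq:crude}
\Phi^*\le\Psi_\G(1,\Sigma(b',1))+\Psi_\Po(1,\Xi(b')).
\end{equation}
Under (b), use $b'=c$. The last term tends to zero by \eqref{eq:clow} and \eqref{eq:order}, while $\Phi^*$ is bounded away from zero because $v/\sqrt n$ is. This finishes case (b).

Under (a) or (c) with $m$ bounded, use $b'=b_\delta$. The last term of \eqref{eq:crude} is $O(n^{-1/2})=o(\Phi^*)$, so \eqref{eq:sensbound} with $\alpha=1$ suffices.

Under (a) or (c) with $m\to\infty$, \eqref{eq:reg2} provides $\alpha\in[\delta,1-\delta]$ with $\Phi(b_\delta,\alpha)\ge(1-C\delta)\Phi^*$. Draw the sensitive part from the prior that gives \eqref{eq:sensbound}. Independently, draw the non-sensitive part from Proposition~\ref{prop:non}, with $\beta=1-\alpha$ and $\tau'=(1+C\delta)\tau(b_\delta)$. The two lower bounds add up to at least $(1-C\delta-o(1))\Phi(b_\delta,\alpha)$. This proves the converse part of Theorem~\ref{thm:main}.

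\section{Achievability: Common-Blanket Scheme}\label{sec:ach}
\subsection{Construction of CB Schemes}
\begin{definition}\label{def:cb}
Let $0<b<\amin$, $\tau=\tau(b)$, and $q_x=b/a_x$. Let $\mu$ be the law of a random set $S\subseteq[v]$ for which the events $\{x\in S\}$ are pairwise independent and have probabilities $q_x$. On input $x$, the \textbf{CB mechanism} with parameter $b$ acts as follows.
\begin{itemize}
\item With probability $1-\tau$, it outputs a set drawn from $\mu$.
\item With probability $\tau$, it outputs a set drawn from $\mu(\,\cdot\mid x\in S)$ if $x$ is sensitive, and it discloses $x$ otherwise.
\end{itemize}
\end{definition}

The probability of outputting a set $y$ is $(1-\tau)\mu(y)e^{\epsilon_x}$ if $x\in y$, and $(1-\tau)\mu(y)$ otherwise. Sensitive inputs are never disclosed. Hence the mechanism is $\beps$-LDP.

The estimators are built from the statistics
\begin{equation}
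T_x(y)=\begin{cases}
\dfrac{\mathbf 1(x\in y)-q_x}{\tau(1-q_x)}\,\mathbf 1(y\text{ is a set}) & (x\le v),\\[2ex]
\tau^{-1}\,\mathbf 1(y\text{ discloses }x) & (x>v).
\end{cases}
\end{equation}

\begin{proposition}\label{prop:mom}
Let $\alpha=\sum_{x\le v}P_x$. Then $\E T_x(Y)=P_x$ for all $x$. Moreover, $\E T_x(Y)^2=P_x/\tau$ for $x>v$, and
\begin{equation}
\E T_x(Y)^2=\frac1{I_x(b,\alpha)}+\frac{P_x}\tau\Bigl(1-\frac b{a_x-b}\Bigr)\qquad(x\le v).
\end{equation}
\end{proposition}
\begin{proof}
The case $x>v$ is immediate, so let $x\le v$. With probability $\tau P_x$, the report is a set conditioned to contain $x$, and $T_x=1/\tau$. With probability $1-\tau+\tau(\alpha-P_x)$, it is a set drawn in some other way. By pairwise independence it then contains $x$ with probability $q_x$, so $T_x$ has mean zero and second moment $b/(\tau^2(a_x-b))$. Otherwise $T_x=0$. The claim follows from $1-\tau+\tau\alpha=(1+\alpha b)/(1+b)$.
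\end{proof}

\subsection{Estimation Error for the Mean Squared Error}
Take $b=b^*$ and $\hat P_x=\frac1n\sum_iT_x(Y_i)$. Since $I_x(b,\alpha)\ge I_x(b,1)$, Proposition~\ref{prop:mom} gives
\begin{equation}
n\,\E\|\hat P-P\|_2^2\le F(\beps)+\frac1{\tau(b^*)}=F(\beps)\Bigl(1+\frac1{(1+b^*)S_1}\Bigr)\le F(\beps)\Bigl(1+\frac1{\veff}\Bigr)
\end{equation}
for all $P$ and $n$. Taking positive parts can only lower the error. This completes the proof of Theorem~\ref{thm:mse}.

\subsection{Estimation Error for Regular Losses}\label{sec:achreg}
For a regular loss, we apply the scalar rules of Lemma~\ref{lem:rho}(iii) to each coordinate. The sensitive statistics are only approximately Gaussian, so we need the following version of the Gaussian rule. It is proved in Appendix~\ref{app:robust}.

\begin{lemma}\label{lem:robust}
For each $\eta>0$ there is a constant $C_\eta$ with the following property. Let $s>0$ and $\varrho\in(0,1]$, and let $h$ be the function of Lemma~\ref{lem:rho}(iii) for $\rho_\G$ at $s$. There is a randomized rule $g$ such that
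\begin{equation}
\E\,\ell(u,g(V))\le h(u)+\eta+C_\eta\bigl(\varrho+|\mathrm{Var}(V)-1|\bigr)
\end{equation}
whenever $V$ has mean $u\ge0$ and is a sum of independent variables, each within $\varrho$ of its mean.
\end{lemma}

By \eqref{eq:reg2}, some $b\in[\delta\amin,(1-\delta)\amin]$ satisfies $\sup_\alpha\Phi(b,\alpha)\le(1+C\delta)\Phi^*$. All clients use the CB mechanism with this parameter. The server proceeds in three steps.
\begin{enumerate}
\item \emph{Sensitive mass.} Let $\phi$ be the fraction of disclosures among the first $\lceil\delta n\rceil$ reports, and put $\hat\alpha=(1-\phi/\tau)_+$. The next steps use only the remaining $n_1=n-\lceil\delta n\rceil$ reports.
\item \emph{Sensitive symbols.} Put $\hat\sigma_x=(n_1I_x(b,\hat\alpha))^{-1/2}$, $\hat\Sigma=\sum_x\hat\sigma_x$, and $V_x=(n_1\hat\sigma_x)^{-1}\sum_iT_x(Y_i)$. Output $\hat P_x=\hat\sigma_xg(V_x)$. Here $g$ is the rule of Lemma~\ref{lem:robust} for $\eta=\delta^2$, $s=(\hat\alpha+\delta)/\hat\Sigma$, and a bound $\varrho=O(n^{-1/2})$ on the range of the summands of $V_x$.
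\item \emph{Non-sensitive symbols} (if $m\ge1$). Put $n_2=(1-2\delta)n$ and $\hat\Xi=m/(n_2\tau)$, and draw a Poisson variable $N$ with mean $n_2$. If $N>n_1$, output $\hat P_x=1$. Otherwise, let $N_x$ count the disclosures of $x$ in the first $N$ reports, and output $\hat P_x=g'(N_x)/(n_2\tau)$. Here $g'$ is the Poisson rule of Lemma~\ref{lem:rho}(iii) for $s=(1-\hat\alpha+\delta)/\hat\Xi$, with affine bound $h'$.
\end{enumerate}

Fix $P$ with sensitive mass $\alpha$. All estimates below are uniform in $P$. We have $\E|\hat\alpha-\alpha|=O(n^{-1/2})$. Given $\hat\alpha$, Proposition~\ref{prop:mom} shows that $V_x$ has mean $P_x/\hat\sigma_x$ and variance $1+O(|\hat\alpha-\alpha|+P_x)$. Since $h$ is affine, the conditional risk on the sensitive symbols is at most
\begin{equation}
\hat\Sigma\,h(\alpha/\hat\Sigma)+\delta^2\hat\Sigma+\sum_{x\le v}\hat\sigma_x\,O\bigl(n^{-1/2}+|\hat\alpha-\alpha|+P_x\bigr).
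\end{equation}
By \eqref{eq:order} and \eqref{eq:reg}, the second term is at most $C\delta\Phi^*$. The third has expectation $O(v/n+n^{-1/2})=o(\Phi^*)$.

With an unlimited supply of reports, $N_x$ would be Poisson with mean $n_2\tau P_x$. The event $N>n_1$ has exponentially small probability, and the loss on it is $O(m)$. Hence the conditional risk on the non-sensitive symbols is at most $\hat\Xi\,h'((1-\alpha)/\hat\Xi)+o(\Phi^*)$.

If $|\hat\alpha-\alpha|\le\delta$, the two main terms add up to at most
\begin{equation}\label{eq:final}
\Psi_\G(\hat\alpha+\delta,\hat\Sigma)+\Psi_\Po(1-\hat\alpha+\delta,\hat\Xi)\le(1+C\delta)\,\Phi\Bigl(b,\frac{\hat\alpha+\delta}{1+2\delta}\Bigr)\le(1+C\delta)\Phi^*,
\end{equation}
by the scaling property. In any case, they add up to at most $1/\delta$ times the left side of \eqref{eq:final}, because $h$ and $h'$ have nonnegative coefficients. The event $|\hat\alpha-\alpha|>\delta$ has probability $o(1)$. The worst-case risk is therefore at most $(1+C\delta+o(1))\Phi^*$. Letting $\delta$ tend to zero slowly completes the proof of Theorem~\ref{thm:main}.

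\section{Conclusion}\label{sec:concl}
In the large-alphabet regimes covered by Theorems~\ref{thm:mse} and~\ref{thm:main}, designing a mechanism for symbol-wise privacy levels reduces to choosing one number. The same family of mechanisms is optimal to first order for the MSE, the $\ell_1$ loss, and relative entropy, although the best parameter depends on the loss.

Three questions remain. The first is whether $\Phi^*$ is still the limit when conditions (a)--(c) all fail. The second concerns regular losses when finite levels grow like $\ln n$, where one expects a transition between the Gaussian and Poisson behaviors. The third is whether Proposition~\ref{prop:dom} has an analogue for the general privacy matrices of \cite{acharya}.

\appendices

\section{Scalar Problems}\label{app:scalar}
\subsection{Lower Semicontinuity of Bayes Risks}\label{app:lsc}
For a finitely supported prior $\nu$ and a nonnegative vector $l=(l_u)$, let
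\[
\psi(l)=\inf_{z\ge0}\sum_u\nu(u)\,l_u\,\ell(u,z),
\]
with $0\cdot\infty=0$. The Bayes risk of an experiment is the integral of $\psi$ evaluated at its vector of densities. The function $\psi$ is nonnegative, monotone, and homogeneous of degree one. It is therefore lower semicontinuous: if $l^{(n)}\to l$ and $t<1$, then eventually $l^{(n)}\ge tl$. Consequently, the limit inferior of the Bayes risks is at least the Bayes risk of the limit experiment in two situations: when the likelihood ratios converge in law (portmanteau theorem), and when probability mass functions on the integers converge pointwise (Fatou's lemma).

\begin{lemma}\label{lem:lan}
Suppose that, given $U=u$, we observe $n$ i.i.d.\ variables with density $1+uD_n$ relative to a base law. Suppose that under the base law $\E D_n=0$, $\|D_n\|_\infty\to0$, and $\limsup n\E D_n^2\le1$. Then the Bayes risk under $\nu$ is at least $B_\G(\nu)-o(1)$.
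\end{lemma}
\begin{proof}
Pass to a subsequence with $n\E D_n^2\to\lambda^2\le1$. Under the base law, $\sum_iD_n(Y_i)$ converges in law to $\lambda Z$, and $\sum_iD_n(Y_i)^2\to\lambda^2$ in probability. By Taylor expansion, the likelihood ratios converge jointly in law to $\exp(\lambda uZ-\lambda^2u^2/2)$. The limit experiment is $\lambda U+Z$, which can be simulated from $U+Z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rho}}
(i) The Bayes risk is concave in the prior, and the mean is linear, so $\rho$ is concave. A prior on two positive points has positive Bayes risk, because no action has zero loss at both. The other claims are immediate.

(ii) An $f$-loss satisfies $\ell(u,z)\le C_f(u-z)^2/z$. In the Gaussian problem, the rule $V\mapsto V_++1$ therefore has bounded risk. In the Poisson problem, the rule $N\mapsto N+1$ has risk at most
\[
C_f\,\E\frac{(u-N-1)^2}{N+1}=C_f(1-ue^{-u})\le C_f .
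\]

For the absolute loss, the minimax risk for a normal mean on $\mathbb R$ is $\sqrt{2/\pi}$. It is approached by finitely supported priors, and these can be translated into $[0,\infty)$. Hence $\rho_\G(\infty)=\sqrt{2/\pi}$.

We use the following mean central limit theorem \cite{goldstein}. If $V$ is a sum of independent variables $\zeta_i$, its Wasserstein-1 distance from the normal law with the same mean and variance is at most
\begin{equation}\label{eq:clt}
\sum_i\E|\zeta_i-\E\zeta_i|^3\big/\,\mathrm{Var}(V).
\end{equation}
Applied to binomial approximations of a Poisson variable $N$ with mean $u$, this gives $\E|N-u|\le\sqrt{2u/\pi}+1$. Also $\E|N-u|\le\sqrt u$. By Jensen's inequality, both bounds pass to $\rho_\Po$.

For the matching lower bound, let $t=(1-\delta)s$ and give the Poisson mean the prior $t+\sqrt t\,U$, where $U$ has a fixed law $\nu$. Its mean is at most $s$ for large $s$. The likelihood ratios relative to mean $t$ converge in law to $\exp(uZ-u^2/2)$. By Appendix~\ref{app:lsc}, $\rho_\Po(s)\ge\sqrt t\,(B_\G(\nu)-o(1))$. Now optimize over $\nu$ and let $\delta\to0$.

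(iii) Let $h$ be a supporting line of $\rho$ at $s$. Its coefficients are nonnegative by (i), and every finitely supported prior $\nu$ has Bayes risk at most $\int h\,d\nu$. We invoke the general minimax theorem \cite[Ch.~2]{lecam}, \cite[Ch.~8]{strasser}: for a dominated model, a compact metric action space, and a nonnegative loss that is lower semicontinuous in the action, this condition implies that some randomized rule has risk at most $h$ everywhere. We apply it to the action space $[0,\infty]$ with $\ell(u,\infty)=\infty$. The resulting rule is finite almost surely.

\section{Detailed Proofs for Section~\ref{sec:conv}}\label{app:priors}
\subsection{Proof of Proposition~\ref{prop:sens}}
Call $x\in[v]$ \emph{light} if $p_x+p'_x\le v^{-1/2}$. At most $2\sqrt v$ symbols are not light, so they account for an $o(1)$ fraction of $\sum_x\sigma_x$. Declare each light symbol \emph{active} independently with probability $1-\delta$, and let the $U_x$ be i.i.d.\ with law $\nu$. Define
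\begin{equation}
(\theta_x,\xi_x)=\begin{cases}
(\sigma_xU_x,\ 0) & \text{if $x$ is active},\\
\delta^{-1}\bigl(\alpha p_x-(1-\delta)\sigma_x\bar u,\ p'_x\bigr) & \text{if $x$ is light and not active},\\
(\alpha p_x,\ p'_x) & \text{otherwise}.
\end{cases}
\end{equation}
These pairs are independent and have means $(\alpha p_x,p'_x)$. By \eqref{eq:adm}, $0\le\theta_x=O(p_x)$ and $0\le\xi_x=O(p'_x)$. Their variances therefore sum to $O(v^{-1/2})$. Put $\eta=v^{-1/8}$. Uniformly over deterministic vectors $r\in[0,a_++1]^v$,
\begin{equation}\label{eq:conc}
\|\ip\theta r-\alpha\ip pr\|_{L^2}+\|\ip\xi r-\ip{p'}r\|_{L^2}=O(\eta^2).
\end{equation}
The same bound holds if the pair of one light symbol is set to zero.

Let $\tilde p=\xi/\|\xi\|_1$ and $\zeta=\alpha-(1-\eta)\|\theta\|_1$. Under our prior, the sensitive part of $P$ is
\begin{equation}
(1-\eta)\theta+\zeta\tilde p
\end{equation}
if $\xi\ne0$ and $\zeta\ge0$, and it is $\alpha p$ otherwise. Its total mass is $\alpha$.

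Fix a light symbol $x$ and condition on its being active. Reveal this fact, and the pairs of all other symbols, to the server. Let $\zeta^0$ and $P^0$ be the values of $\zeta$ and $(1-\eta)\theta+\zeta\tilde p$ obtained by setting $\theta_x=0$. By \eqref{eq:conc} and Chebyshev's inequality, the event
\[
\mathcal E_x=\{\|\xi\|_1\ge1/2,\ \ \zeta^0\ge\alpha\eta/2\}
\]
has probability $1-O(\eta^2)$. It is determined by the revealed variables. Since $\theta_x=O(v^{-1/2})=o(\eta)$, on $\mathcal E_x$ we have $\zeta\ge0$ for every value of $U_x$ when $n$ is large. The sensitive part is then
\[
P^0+(1-\eta)\sigma_xU_x(e_x-\tilde p),\qquad\text{and in particular}\qquad P_x=(1-\eta)\sigma_xU_x .
\]
Relative to its law under $P^0$, one report has density $1+U_xD$. Here $D=0$ on disclosures, and
\begin{equation}
D(y)=(1-\eta)\sigma_x\,\frac{r_x(y)-\ip{\tilde p}{r(y)}}{1+\ip{P^0}{r(y)}},\qquad y\in\YP .
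\end{equation}
We have $\E D=0$ by \eqref{eq:r}, and $\|D\|_\infty=O(n^{-1/2})$. Also $n\E D^2\le\tilde J_x/K_x$, where
\[
\tilde J_x=\sum_{y\in\YP}\gamma(y)\frac{(r_x(y)-\ip{\tilde p}{r(y)})^2}{1+\ip{P^0}{r(y)}}.
\]

For each fixed $y$, \eqref{eq:conc} shows that $\ip{\tilde p-p'}{r(y)}$ and $\ip{P^0-\alpha p}{r(y)}$, restricted to $\mathcal E_x$, have $L^1$ norm $O(\eta)$. The fraction in $\tilde J_x$ is a Lipschitz function of the two inner products, with a constant depending only on $a_+$. Since $\sum_y\gamma(y)\le1$,
\begin{equation}
\E\bigl[\,|\tilde J_x-J_x(p,p',\alpha)|\,\mathbf 1(\mathcal E_x)\bigr]=O(\eta),
\end{equation}
whatever the size of the output alphabet. Hence, with probability $1-o(1)$, $\mathcal E_x$ holds and $\tilde J_x\le K_x+\sqrt\eta$.

On this event, Lemma~\ref{lem:lan} and the homogeneity of $\ell$ show that the conditional Bayes risk for $P_x$ is at least $(1-\eta)\sigma_x(B_\G(\nu)-o(1))$. The error term is uniform, because the lemma applies to every sequence of choices of $x$ and of the revealed values. Multiplying by the probability $1-\delta$ of being active and summing over light symbols proves the proposition.

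\subsection{Proof of Proposition~\ref{prop:non}}
Write $\tau=\tau(b(Q))$ and $s_n=\beta n\tau'/m$, so that the target is a multiple of $m\rho_\Po(s_n)/(n\tau')$. Since $m=O(n)$, we may pass to a subsequence with $s_n\to s\in(0,\infty]$ and $\tau/\tau'\to\lambda\le1$. In both cases below, the symbol $w$ takes whatever remains of the mass $\beta$.

\emph{Case 1: $\rho_\Po(s)<\infty$.} By Lemma~\ref{lem:rho}(i), some $\nu$ has $B_\Po(\nu)\ge(1-2\delta)\rho_\Po(s)$ and mean at most $(1-\delta/2)s_n$ for all large $n$. For $v<x<w$, let $P_x=U_x/(n\tau')$, with the $U_x$ i.i.d.\ from $\nu$. If these values sum to more than $\beta$, spread the mass $\beta$ uniformly instead.

Fix $x$ and reveal the other $U_{x'}$. By the law of large numbers, with probability $1-o(1)$ they leave a mass $\omega\ge\delta\beta/4$ for the pair $\{x,w\}$. For large $n$, the uniform alternative is then not used for any value of $U_x$. The disclosure counts $(N_x,N_w)$ are sufficient for $U_x$. Their sum $N$ has law $\mathrm{Bin}(n,\tau\omega)$, which does not depend on $U_x$. Given $N$, the count $N_x$ has law $\mathrm{Bin}(N,U_x/(n\tau'\omega))$.

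With probability $1-o(1)$, we have $|N-n\tau\omega|\le n^{2/3}$. Along any such sequence, the conditional law of $N_x$ converges to the Poisson law with mean $\lambda U_x$, which is a thinning of the one with mean $U_x$. By Appendix~\ref{app:lsc}, the Bayes risk for $P_x$ is at least $(B_\Po(\nu)-o(1))/(n\tau')$. Summing over the $m-1$ symbols and using $\rho_\Po(s_n)\to\rho_\Po(s)$ gives the claim.

\emph{Case 2: $\rho_\Po(s)=\infty$.} By Lemma~\ref{lem:rho}(ii), the loss is absolute and $s=\infty$. Choose $\nu$ with $B_\G(\nu)\ge(1-\delta)\sqrt{2/\pi}$. Put $t=(1-\delta)s_n$ and $P_x=(t+\sqrt t\,U_x)/(n\tau')$ for $v<x<w$. For large $n$, we always have $P_w\ge\delta\beta/2$.

Fix $x$, reveal the other $U_{x'}$, and let $P_w^0$ be the value of $P_w$ at $U_x=0$. Relative to its law at $U_x=0$, a report has density $1+U_xD$. Here $D=t^{-1/2}$ on a disclosure of $x$, $D=-\sqrt t/(n\tau'P_w^0)$ on a disclosure of $w$, and $D=0$ otherwise. Thus $\E D=0$, $\|D\|_\infty\to0$, and $n\E D^2\le1+O(1/m)$. By Lemma~\ref{lem:lan} and translation invariance of the loss, the Bayes risk for $P_x$ is at least $\sqrt t\,(B_\G(\nu)-o(1))/(n\tau')$. Summing over $x$ and using $\rho_\Po(s_n)\sim\sqrt{2s_n/\pi}$ finishes the proof.

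\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
Let $g_0$ be the Gaussian rule of Lemma~\ref{lem:rho}(iii). Choose $z_0\in(0,1]$ with $\ell(0,z_0)\le\eta/4$. For $A>0$, let $g_1(z)$ be the projection of $g_0(z)$ onto $[z-A,z+A]$, and let $g_2=\max(g_1,z_0)$. By Definition~\ref{def:loss}, for all $u\ge0$ and all $z$,
\begin{equation}\label{eq:env}
\ell(u,g_2(z))\le Cz_0^{-1}(|z-u|+A+1)^2 .
\end{equation}
If $|z-u|\le A$, then $g_1(z)$ lies between $g_0(z)$ and $u$, so the projection does not increase the loss. Raising the action to $z_0$ adds at most $\ell(0,z_0)$. By \eqref{eq:env}, we can choose $A$, depending only on $\eta$ and the loss, so that the event $|Z|>A$ contributes at most $\eta/4$. Hence
\begin{equation}
\E\,\ell(u,g_2(u+Z))\le h(u)+\eta/2\qquad(u\ge0).
\end{equation}

Define $g(V)=g_2(V')$, where $V'=V+\varrho^{1/3}Z'$ and $Z'$ is an independent standard normal variable. Write $\varsigma^2=\mathrm{Var}(V)$. If $\varsigma^2>2$, the claim follows directly from \eqref{eq:env}, so assume $\varsigma^2\le2$.

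By \eqref{eq:clt}, $V$ is within Wasserstein-1 distance $\varrho$ of $\mathcal N(u,\varsigma^2)$. Adding the Gaussian noise turns this into a total variation distance of at most $\varrho^{2/3}$ between $V'$ and $\mathcal N(u,\varsigma^2+\varrho^{2/3})$. So $V'$ can be coupled with $u+Z$ in such a way that they differ with probability at most $\Delta=C(\varrho^{2/3}+|\varsigma^2-1|)$.

We have $\E(V-u)^4\le3\varsigma^4+\varrho^2\varsigma^2\le14$. By \eqref{eq:env} and the Cauchy--Schwarz inequality, the event on which the two variables differ contributes at most $C'_\eta\sqrt\Delta$ to the risk. For a suitable $C_\eta$, this is at most $\eta/2+C_\eta(\varrho+|\varsigma^2-1|)$. None of these constants depends on $s$ or $u$.

\section{Proof of Corollary~\ref{cor:small}}\label{app:cor}
Let $\Phi_0=\sqrt{2/\pi}\,\bigl(\Sigma+\sqrt{(1-\alpha)\Xi}\bigr)$ for the absolute loss, and $\Phi_0=\rho_\G(\infty)\Sigma+\rho_\Po(\infty)\Xi$ for an $f$-loss. The two formulas in the corollary equal $\inf_b\sup_\alpha\Phi_0(b,\alpha)$. For an $f$-loss, this uses the fact that $\Sigma$ is largest at $\alpha=1$.

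The function $\Phi_0$ also satisfies \eqref{eq:reg2}. Restricting $b$ to $[\delta\amin,(1-\delta)\amin]$ and $\alpha$ to $[\delta,1-\delta]$ therefore changes the min--max values of both $\Phi$ and $\Phi_0$ by a factor within $C\delta$ of one. On this restricted set, $\Sigma$ and $\Xi$ tend to zero uniformly, so $\Phi/\Phi_0\to1$ uniformly by Lemma~\ref{lem:rho}(ii). Letting $\delta\to0$ and applying Theorem~\ref{thm:main} under condition (a) proves the corollary.

\end{document}
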